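\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\M{\mathcal{M}}
\def\Z{\mathcal{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cK{\mathcal{K}}
\def\bP{\mathbf{P}}
\def\bU{\mathbf{U}}
\def\bu{\mathbf{u}}
\def\bW{\bar{\mathbf{W}}}
\def\diag{\operatorname{diag}}

\title{Alternating Diffusion Has a Forbidden Band of Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alternating Diffusion (AD) and its fast variant, Landmark AD (LAD), are designed to suppress whatever is specific to one sensor. We show that they rectify independent, centered, skewed sensor noise into a drift along the common manifold, and we determine the phase diagram as the noise level $\sigma$ and the bandwidth $\epsilon$ tend to zero. The drift dominates exactly in the band $\sigma^3\ll\epsilon\ll\sigma^{3/2}$. There the algorithms compute a flow determined by the noise, and the basin of each hyperbolic sink collapses to a spurious cluster, however many samples and landmarks are used. This occurs even when the noise is negligible for the diffusion map of either sensor. On both sides of the band and at its two edges, we prove spectral convergence to explicit operators. We also prove that a balanced normalization, with the same cost as LAD, has no such band.
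\end{abstract}

\maketitle

\section{Introduction}

A main reason to record a system with two sensors is that their errors are independent. A fusion algorithm should keep what the recordings share and discard the rest. Canonical correlation analysis \cite{Hotelling} does this for linear structure. Its nonparametric version (NCCA) \cite{NCCA} and alternating diffusion (AD) \cite{LT,TW} are meant to do it when the shared structure is a manifold.

This paper concerns AD and the Landmark Alternating Diffusion (LAD) of Yeh, Wu, Talmon and Tsui \cite{LAD}, which accelerates AD by routing the diffusion through a small landmark set. In \cite{LT,TW} it is shown that AD removes nuisance variables that occupy coordinates of their own. For noiseless data, \cite{LAD} derives the pointwise limit of LAD, shows that the normalization $\alpha=1/2$ reproduces AD when the landmarks are distributed like the data, and hypothesizes that the spectrum is asymptotically real. Additive noise is not a nuisance variable in this sense, since it also moves points along the manifold. The closest results on additive noise are those of Ding and Wu \cite{DW} for AD and NCCA, and of Ding, Shen and Wu \cite{DSW} for multiview diffusion maps. They treat high dimensional noise, and show that the noisy output is close to the clean one when the signal-to-noise ratio is large enough. They do not identify the operator that AD approximates once the noise begins to matter.

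We identify this operator for noise of size $\sigma$ in a fixed ambient dimension. The answer is governed by the number
\[
\kappa=\frac{\epsilon\sigma^3}{(\epsilon+\sigma^2)^3}
\]
and by an explicit vector field $v$ that measures the skewness of the noise. If $\kappa$ has a finite limit, the algorithms converge spectrally to a diffusion with the additional drift $\kappa v$. If $\kappa\to\infty$, that is, if
\begin{equation}\label{eq:band}
\sigma^3\ll\epsilon\ll\sigma^{3/2},
\end{equation}
they compute the flow of $v$. The band \eqref{eq:band} contains the natural choice $\epsilon\asymp\sigma^2$. It also contains a range in which the noise is far smaller than the kernel width $\sqrt\epsilon$. In that range, two identical sensors observing a round sphere $\mathbb S^d$ each recover its spectrum, while their fusion splits the sphere into $d+2$ clusters. No choice of $\alpha$ or of the landmark distribution prevents this. We prove that a different normalization of the same landmark affinities does.

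The mechanism is simple. A kernel step favors points whose noise has a small normal component. If the noise is skewed, such points also have a biased tangential error. With one sensor, the tangential errors telescope along the random walk. With two, the step in the other sensor draws fresh noise, so the bias accumulates. This is a ratchet effect of the kind familiar in statistical physics \cite{Reimann}. It is known that noise reweights a Gaussian kernel \cite{ElKaroui,LCK}, and that an off-center kernel produces a drift \cite{THJ,BS}. To our knowledge, the ratchet in AD and the band \eqref{eq:band} are new.

The paper proceeds as follows. Section \ref{sec:background} recalls AD and LAD, and Section \ref{sec:balanced} describes the balanced normalization. Section \ref{sec:main} states the main theorems, and Section \ref{sec:examples} applies them to examples. The proofs of the main theorems are in Section \ref{sec:proof}.

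\section{Background on AD and LAD}\label{sec:background}

Let $\{(s_i,r_i)\}_{i=1}^n\subset\R^{d_1}\times\R^{d_2}$ be the data and $\{(a_k,b_k)\}_{k=1}^m$ the landmarks. Both sensors use the kernel $K(s,s')=e^{-|s-s'|^2/2\epsilon}$. Let $\mathbf M^{(1)}$ and $\mathbf M^{(2)}$ be the row normalizations of $[K(s_i,s_j)]$ and $[K(r_i,r_j)]$. The \emph{AD matrix} is $\mathbf M^{(1)}\mathbf M^{(2)}$. Put $\bW^{(1)}=[K(s_i,a_k)]$ and $\bW^{(2)}=[K(r_i,b_k)]$. For $\alpha\in[0,1]$, the \emph{$\alpha$-LAD matrix} is the row normalization of
\[
\bW^{(1)}\diag\big(\bW^{(2)\top}\bW^{(2)}\mathbf 1_m\big)^{-\alpha}\,\bW^{(2)\top}.
\]
Both algorithms embed the data by leading right eigenvectors. We write $\bP$ for either matrix. In both cases
\begin{equation}\label{eq:P}
\bP_{ij}=\sum_k\frac{K(s_i,a_k)w_k}{\sum_{k'}K(s_i,a_{k'})w_{k'}}\cdot\frac{K(b_k,r_j)}{\sum_{j'}K(b_k,r_{j'})}\,.
\end{equation}
For AD, the landmarks are the data and $w_k=1$. For LAD,
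\[
w_k=\sum_jK(b_k,r_j)\Big/\Big(\sum_{j,k'}K(b_k,r_j)K(r_j,b_{k'})\Big)^{\alpha}.
\]

\section{Proposed Balanced LAD Algorithm}\label{sec:balanced}

\subsection{Balanced landmark alternating diffusion}
The algorithm has three steps.
\begin{enumerate}
\item For $\ell=1,2$, let $\mathbf S^{(\ell)}$ be the row normalization of $\bW^{(\ell)}$, and set $\bU^{(\ell)}=\mathbf S^{(\ell)}\diag(\mathbf S^{(\ell)\top}\mathbf 1_n)^{-1/2}$.
\item Compute the singular value decomposition of $\mathbf C=\bU^{(1)\top}\bU^{(2)}\in\R^{m\times m}$.
\item Embed the data by the vectors $\bU^{(1)}\mathbf y$, where $\mathbf y$ runs over the leading nontrivial left singular vectors of $\mathbf C$.
\end{enumerate}
The cost is $O(nm^2)$, as for LAD.

\subsection{Justification from a linear algebra perspective}
Each $\bU^{(\ell)}\bU^{(\ell)\top}$ is symmetric, positive semidefinite and doubly stochastic. The \emph{balanced LAD matrix}
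\[
\mathbf B=\bU^{(1)}\bU^{(1)\top}\bU^{(2)}\bU^{(2)\top}
\]
has the same nonzero spectrum as $\mathbf C\mathbf C^\top$, and $\mathbf B\bU^{(1)}=\bU^{(1)}\mathbf C\mathbf C^\top$. Thus its eigenvalues lie in $[0,1]$, and step (3) returns its eigenvectors.

The ingredients are known. Each factor is the anchor graph of \cite{LHC}, a relative of the kernel in \cite{CH}, and step (2) is in the spirit of NCCA. Doubly stochastic scaling is used against noise in a single sensor in \cite{LCK}. What we add is Theorem \ref{thm:balanced}.

\section{Asymptotic Analysis under the Noisy Manifold Setup}\label{sec:main}

\subsection{Manifold setting}
Let $\M$ be a closed connected $d$-dimensional manifold with smooth embeddings $\iota^{(\ell)}:\M\to\R^{d_\ell}$. Each induces a metric $g^{(\ell)}$, a gradient $\nabla^{(\ell)}$ and a Laplace--Beltrami operator $\Delta^{(\ell)}$. Let $\nu$ and $\nu^\Z$ be probability measures with smooth positive densities $p^{(\ell)}$ and $p_\Z^{(\ell)}$ with respect to the volume of $g^{(\ell)}$. For AD, $\nu^\Z=\nu$. A latent point $x$ is observed as
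\[
s=\iota^{(1)}(x)+\sigma\xi^{(1)},\qquad r=\iota^{(2)}(x)+\sigma\xi^{(2)}.
\]
Write $\E_x$ for the expectation given $x$. Let $\mu$ and $\mu^\Z$ be the laws of $(x,s,r)$ when $x\sim\nu$ and $x\sim\nu^\Z$.

\begin{assumption}\label{asp}
\begin{enumerate}
\item Given $x$, the vectors $\xi^{(1)},\xi^{(2)}$ are independent and centered, with densities $\rho^{(\ell)}(x,\cdot)$, where $\rho^{(\ell)}\in C^4(\M\times\R^{d_\ell})$.
\item There are $c>0$ and $k_0\ge1$ such that the support $B_x$ of $\rho^{(\ell)}(x,\cdot)$ is convex, $B(0,c)\subset B_x\subset B(0,1/c)$, and $\rho^{(\ell)}(x,\xi)\ge c\operatorname{dist}(\xi,\partial B_x)^{k_0}$ on $B_x$.
\item The data $(x_i,s_i,r_i)$ and the landmarks $(z_k,a_k,b_k)$ lie in the support of $\mu$, and the $x_i$ are distinct. Their empirical measures $\hat\mu,\hat\mu^\Z$ are within $1$-Wasserstein distance $\epsilon^{C_0}$ of $\mu,\mu^\Z$. Here $C_0$ is a large constant depending only on $d_1,d_2,k_0$.
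\end{enumerate}
\end{assumption}

For i.i.d.\ samples, the expected Wasserstein distance decays like a power of the sample size \cite{FG}. So (3) holds with probability at least $1-\epsilon$ whenever $n\ge m\ge\epsilon^{-C_1}$ for a suitable $C_1$. The landmarks may be a subsample of the data.

All limits are taken along a sequence of problems in which $\epsilon,\sigma\to0$, while $\M$, $\iota^{(\ell)}$, $\nu$, $\nu^\Z$, $\rho^{(\ell)}$ and $\alpha$ are fixed. Put
\[
\tau^2=\epsilon+\sigma^2,\qquad \theta=\sqrt\epsilon/\sigma,\qquad \kappa=\epsilon\sigma^3/\tau^6,\qquad \beta=\kappa\tau^2=\sigma(\theta+\theta^{-1})^{-2}.
\]
Passing to a subsequence, we assume $\theta\to\theta_*\in[0,\infty]$. \emph{When $\theta_*=0$, our statements on $\alpha$-LAD are restricted to $\alpha=1/2$ and $\nu^\Z=\nu$}, the setting recommended in \cite{LAD}.

Fix a sensor and a point $x$. Split $\xi=\xi_T+\xi_N$ into parts tangent and normal to $\iota(\M)$, and regard $\xi_T$ as a vector in $T_x\M$. For a normal vector $\zeta$, let
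\[
\bar\rho(\zeta)=\int_{T_x\M}\rho(x,u+\zeta)\,du,\qquad J(\zeta)=\int_{T_x\M}u\,\rho(x,u+\zeta)\,du.
\]
Let $\phi_\theta$ denote the centered Gaussian density with covariance $\theta^2I$.

\begin{definition}[Ratchet field]\label{def:v}
For $0<\theta<\infty$, let $v_\theta=(\theta+\theta^{-1})^2(V_\theta^{(1)}+V_\theta^{(2)})$, where for each sensor
\begin{equation}\label{eq:V}
V_\theta(x)=\int w_\theta\Big(J-\bar\rho\,\frac{\phi_\theta*J}{\phi_\theta*\bar\rho}\Big)d\zeta\bigg/\int w_\theta\,\bar\rho\,d\zeta .
\end{equation}
Here $w_\theta=(\phi_\theta*\bar\rho)\big[\phi_\theta*\big(\bar\rho\,(\phi_\theta*\bar\rho)\big)\big]^{-\alpha}$ for the second sensor of LAD, and $w_\theta=1$ in all other cases. At the endpoints, let
\begin{align*}
v_\infty&=\tfrac12\E_x\big[\xi^{(1)}_T|\xi^{(1)}_N|^2\big]+\tfrac{\alpha'}2\E_x\big[\xi^{(2)}_T|\xi^{(2)}_N|^2\big],\\
v_0&=\frac12\sum_{\ell=1}^2\int_{\{\bar\rho^{(\ell)}>0\}}J^{(\ell)}\,\frac{\Delta\bar\rho^{(\ell)}}{\bar\rho^{(\ell)}}\,d\zeta,
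\end{align*}
where $\alpha'=1$ for AD and $\alpha'=\alpha$ for LAD.
\end{definition}

The field does not depend on $\nu^\Z$, and $V^{(1)}_\theta$ does not depend on $\alpha$. Vector fields act on functions as derivations.

\begin{definition}[Limit operators]\label{def:L}
Let $q_\alpha=(p^{(2)}_\Z)^{1-\alpha}(p^{(2)})^{-\alpha}$ for LAD and $q_\alpha=1$ for AD. Set
\begin{align*}
\cL_\infty&=\tfrac12\Delta^{(1)}+\tfrac12\Delta^{(2)}+\nabla^{(1)}\log(p^{(1)}q_\alpha)+\nabla^{(2)}\log p^{(2)},\\
\cL_0f&=\operatorname{div}_\nu(\mathsf C_0\,df),\qquad \mathsf C_0(x)=\sum_{\ell=1}^2\E_x\operatorname{Cov}\big(\xi_T^{(\ell)}\mid\xi^{(\ell)}_N\big).
\end{align*}
\end{definition}

The operator $\cL_\infty$ is the noiseless limit studied in \cite{TW,LAD}, which we rederive in coordinate-free form. The divergence in $\cL_0$ is meant weakly. We will see that $\cL_0$ is an elliptic operator with continuous coefficients and that $v_0$ is continuous. Elliptic operators are taken on $W^{2,q}(\M)$ with $q>d$.

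\subsection{Main results}
Vectors $\bu\in\mathbb C^n$ \emph{converge uniformly} to $F\in C(\M)$ if $\max_i|\bu_i-F(x_i)|\to0$. Matrices $\mathbf L$ \emph{converge spectrally} to $\cL$ if the following holds for every disc whose boundary avoids the spectrum of $\cL$. Eventually $\mathbf L$ and $\cL$ have equally many eigenvalues in the disc, counted with algebraic multiplicity, and a basis of the corresponding generalized eigenspace of $\mathbf L$ converges uniformly to a basis of that of $\cL$. Assumption \ref{asp} is in force throughout.

\begin{theorem}[Outside the band and at its edges]\label{thm:edge}
Suppose $\kappa\to\kappa_*<\infty$. Then $\theta_*\in\{0,\infty\}$, and $\tau^{-2}(\bP-I)$ converges spectrally to
\[
\cL_{\theta_*}+\kappa_*v_{\theta_*}.
\]
If both noise densities are even in $\xi$ and $\theta_*=\infty$, it converges spectrally to $\cL_\infty$ with no condition on $\kappa$.
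\end{theorem}

Here $\kappa\sim\sigma^3/\epsilon^2$ when $\theta_*=\infty$, and $\kappa\sim\epsilon/\sigma^3$ when $\theta_*=0$. Above the band we recover the clean operator. Below it we recover a self-adjoint Laplacian on the common manifold, whose metric comes from the noise. At the upper edge, $\frac12$-LAD and AD differ in general.

\begin{theorem}[Inside the band]\label{thm:band}
Suppose $\kappa\to\infty$, and put $v=v_{\theta_*}$. If $\theta_*=0$, assume that $v$ is Lipschitz; otherwise this is automatic. Let $\varphi_t$ be the flow of $v$, and fix $t>0$.
\begin{enumerate}[(a)]
\item For $f\in C(\M)$ and $\mathbf f=(f(x_i))_i$, the vectors $\bP^{\lfloor t/\beta\rfloor}\mathbf f$ converge uniformly to $f\circ\varphi_t$.
\item Suppose $\bu^1,\dots,\bu^q$ span a $\bP$-invariant subspace and converge uniformly to linearly independent $F_1,\dots,F_q\in C(\M)$. Then each $F_j$ is constant on every convergent forward orbit of $v$. If $v$ has finitely many zeros and all forward orbits converge, each $F_j$ is constant.
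\item Suppose $\theta_*>0$. Let $x_*$ be a hyperbolic sink of $v$, and $\mathcal A$ a compact subset of its basin. Then the rows of $\bP^{\lfloor t/\tau^2\rfloor}$ with $x_i\in\mathcal A$ are uniformly within $o(1)$ of each other in $\ell^1$. They put mass $1-o(1)$ on the samples in any fixed neighborhood of $x_*$.
\end{enumerate}
\end{theorem}

Apply (b) to each coordinate of an embedding. If a single nonconstant orbit of $v$ converges, then no embedding by eigenvectors of $\bP$ converges uniformly to a continuous injective map, whichever eigenvectors and scalings are chosen. Part (c) describes what is seen instead. At the diffusion time that should reveal the global geometry, each basin becomes one point and different basins are disconnected. In particular, every bounded eigenvector whose eigenvalue has modulus $1-O(\tau^2)$ is constant on $\mathcal A$ up to $o(1)$.

In the upper part of the band, the failure is caused by the fusion alone.

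\begin{proposition}\label{prop:single}
Suppose $\delta=\sigma/\sqrt\epsilon\to0$. Let $\lambda_j$ be the $j$-th smallest eigenvalue of $I-\mathbf M^{(\ell)}$, and $\lambda_j^0(\epsilon')$ the same quantity for the noiseless points and bandwidth $\epsilon'$. Then, uniformly in $j$,
\[
(1-o(1))\,\lambda^0_j\big(\tfrac{\epsilon}{1+\delta}\big)\le\lambda_j\le(1+o(1))\,\lambda^0_j\big(\tfrac{\epsilon}{1-\delta}\big).
\]
\end{proposition}

\begin{proof}
If $|e|\le C\sigma$, then $\big||y+e|^2-|y|^2\big|\le\delta|y|^2+C'\delta\epsilon$. So, up to factors $e^{O(\delta)}$, each noisy affinity lies between the clean affinities at the two bandwidths. At both bandwidths the clean degrees are $(1+o(1))\,n(2\pi\epsilon)^{d/2}p^{(\ell)}(x_i)$, by Assumption \ref{asp}(3). Now apply the min--max principle.
\end{proof}

Finally, the balanced algorithm has no forbidden band.

\begin{theorem}[Balanced LAD]\label{thm:balanced}
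Let $\theta_*\in[0,\infty]$, with no condition on $\kappa$ or $\nu^\Z$. There is a uniformly elliptic tensor field $\mathsf C_{\theta_*}$, independent of $\nu$ and $\nu^\Z$, with the following property. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-\operatorname{div}_\nu(\mathsf C_{\theta_*}d\,\cdot)$. For fixed $j$, the $j$-th largest eigenvalue of $\mathbf B$ is $1-\tau^2(\lambda_j+o(1))$. If $\bu$ is an associated eigenvector with $\frac1n\sum_i|\bu_i|^2=1$, then
\[
\min_F\frac1n\sum_{i=1}^n|\bu_i-F(x_i)|^2\to0,
\]
where $F$ ranges over the $\lambda_j$-eigenspace. Here $\mathsf C_\infty=(g^{(1)})^{-1}+(g^{(2)})^{-1}$, and $\mathsf C_0$ is as in Definition \ref{def:L}.
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Identical sensors on a sphere}
\begin{corollary}
Let both embeddings be the inclusion $\mathbb S^d\subset\R^{d+1}$. Let all noise coordinates be i.i.d.\ with third moment $\gamma_3>0$, for instance centered $\mathrm{Beta}(6,8)$ variables. If $\sigma^2\ll\epsilon\ll\sigma^{3/2}$, then AD and every $\alpha$-LAD collapse an open set of full measure onto $d+2$ clusters, in the sense of Theorem \ref{thm:band}(c). No sequence of their eigenvectors converges uniformly to a nonconstant continuous function.
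\end{corollary}

\begin{proof}
Here $|\xi_N|^2=\langle\xi,x\rangle^2$ and $\E[\xi_i\langle\xi,x\rangle^2]=\gamma_3x_i^2$. So $v_\infty$ is a positive multiple of the spherical gradient of $\sum_ix_i^3$. At a critical point, the nonzero coordinates have a common value $c$. The Hessian is $3c$ on tangent vectors supported on these coordinates, and $-3c$ on the remaining coordinates. Thus the function is Morse. Its local maxima are the $d+1$ coordinate vectors and $-(1,\dots,1)/\sqrt{d+1}$. Apply Theorem \ref{thm:band}.
\end{proof}

\subsection{The drift is generic for skewed noise}
\begin{corollary}
Suppose the law of $\xi^{(1)}$ does not depend on $x$ and has a nonzero third moment tensor. For almost every rotation $O$, replacing $\iota^{(1)}$ by $O\iota^{(1)}$ gives $v_\infty\not\equiv0$.
\end{corollary}

\begin{proof}
Write $\xi=\xi^{(1)}$, and suppose $\E[\xi_T|\xi_N|^2]=0$ for every $d$-plane $T$. Averaging over the planes that contain a vector $e$ gives $\E\langle\xi,e\rangle^3=|e|^2\langle y,e\rangle$, where $y=\E[\xi|\xi|^2]$. Taking the Laplacian in $e$ gives $6y=(2d_1+4)y$. Hence $y=0$ and the third moment vanishes, a contradiction.

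Since $d_1>d$, the connected group $SO(d_1)$ acts transitively on orthonormal $d$-frames. So at a fixed $x$, the first term of $v_\infty$ is an analytic function of $O$ that takes some nonzero value and also its negative. It is therefore nonconstant, and it cancels the second term only on a null set.
\end{proof}

\subsection{Every drift occurs, throughout the band}
\begin{corollary}\label{cor:universal}
For any embeddings and any smooth vector field $Y$ on $\M$, there are noise densities satisfying Assumption \ref{asp} for which $v_\theta=c(\theta)Y$, with $c(\theta)>0$ for all $\theta\in[0,\infty]$.
\end{corollary}

\begin{proof}
Take $\rho^{(2)}$ even, so that the second sensor contributes nothing. Let $\rho_T$ and $\rho_N$ be the probability densities proportional to $(1-|\cdot|^2)_+^5$ on the tangent and normal spaces, and let $c_0=\int|\zeta|^2\rho_N$. For small $c_1>0$, put
\[
\rho^{(1)}(x,\xi)=\rho_T(\xi_T)\rho_N(\xi_N)\big[1+c_1\langle Y(x),\xi_T\rangle(|\xi_N|^2-c_0)\big].
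\]
Then $\bar\rho=\rho_N$ and $J=c_2(|\zeta|^2-c_0)\rho_NY$ with $c_2>0$. This gives $v_0=c_2(d_1-d)Y$ and $v_\infty=\frac{c_2}2\operatorname{Var}(|\xi_N|^2)Y$. With $D=\phi_\theta*\rho_N$, symmetrizing \eqref{eq:V} gives
\[
V^{(1)}_\theta=\frac{c_2Y}2\iint\phi_\theta(\zeta-\zeta')\rho_N(\zeta)\rho_N(\zeta')\Big(\frac1{D(\zeta)}-\frac1{D(\zeta')}\Big)\big(|\zeta|^2-|\zeta'|^2\big)\,d\zeta\,d\zeta'.
\]
The integral is positive, because $D$ is radial and strictly decreasing.
\end{proof}

Taking for $Y$ the gradient of a Morse function shows that, on every manifold, the failure can fill the entire band \eqref{eq:band}. By Theorem \ref{thm:edge} it cannot extend further, so both exponents are sharp.

Next, take two uniformly sampled unit circles with uniform landmarks, and let $Y$ be the rotation field. At the upper edge $\sigma\asymp\epsilon^{2/3}$, the limiting eigenvalues are $-k^2+ick$ for $k\in\mathbb Z$, with $c\ne0$. Thus the reality of the spectrum, hypothesized in \cite{LAD} for clean data, fails under noise much smaller than the kernel width.

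\section{Proof of the Main Theorems}\label{sec:proof}

Write $h=\sqrt\epsilon$. Constants $c,C$ may change from line to line but are uniform along the sequence. We drop the sensor index when treating one sensor. For $x,y\in\M$, the expression $y-x$ means $\iota^{(1)}(y)-\iota^{(1)}(x)$.

\subsection{Some background material for the proof}
For a measure $\pi$ on $\M$, define the degree and the kernel average by
\[
D^\pi(s)=\int\E_{x'}K(s,s')\,\pi(dx'),\qquad U^\pi f(s)=\frac1{D^\pi(s)}\int\E_{x'}K(s,s')f(x')\,\pi(dx').
\]

\begin{lemma}\label{lem:tail}
Let $\pi$ have a density between $c$ and $C$, and let $s=\iota(x)+\sigma\xi$ with $\xi\in B_x$. Then $D^\pi(s)\ge c\tau^d(h/\tau)^C$. For $R\ge1$, the points with $|s'-s|>R\tau$ contribute at most a fraction $Ce^{-R^2/4}$ of $D^\pi(s)$. In particular, $U^\pi(|\cdot-x|^4)(s)\le C\tau^4$.
\end{lemma}

\begin{proof}
Put $\vartheta=h/\tau\le1$ and $\xi_1=(1-c\vartheta)\xi$. By convexity, $\rho(x,\xi_1)\ge c\vartheta^{k_0}$. Since $\rho$ is Lipschitz, such a bound persists when $|x'-x|\le c\tau\vartheta^{k_0}$ and $|\xi'-\xi_1|\le c\vartheta^{k_0}$. These points satisfy $|s'-s|\le h$, which gives the lower bound. For $j\ge1$, the set $\{|s'-s|\le j\tau\}$ has mass at most $C(j\tau)^d$. Summing over shells bounds the contribution of $\{|s'-s|>R\tau\}$ by $C\tau^de^{-R^2/4}e^{-1/8\vartheta^2}$. The last factor absorbs $\vartheta^{-C}$.
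\end{proof}

The population version of the weight in \eqref{eq:P} is $w=1$ for AD, and
\[
w(b)=D^\nu(b)\Big(\int K(b,r)D^{\nu^\Z}(r)\,d\mu\Big)^{-\alpha}
\]
for LAD. Let $\bar w(x)=\E_xw(r)$, and define Markov operators on $\M$ by
\begin{equation}\label{eq:Q}
Q_1f(x)=\E_x\big[U^{\bar w\nu^\Z}f(s)\big],\qquad Q_2f(x)=\frac{\E_x[w(r)\,U^\nu f(r)]}{\bar w(x)},\qquad Q=Q_1Q_2.
\end{equation}
Here $Q_\ell$ uses sensor $\ell$. These are the analogues of the effective operators of \cite{TW}.

\begin{lemma}\label{lem:reduce}
There are a Markov operator $H:\mathbb C^n\to C(\M)$ and probability measures $\pi_i$ on $\M$ such that, for all $k\ge0$ and $\bu\in\mathbb C^n$,
\[
\max_i\big|(\bP^{k+2}\bu)_i-\pi_i(Q^kH\bu)\big|\le(k+1)h^{4}\|\bu\|_\infty.
\]
Moreover, $\max_i\pi_i(|\cdot-x_i|)\to0$, and $\|H\mathbf f-f\|_\infty\to0$ for each $f\in C(\M)$.
\end{lemma}

\begin{proof}
For a function $F$ on the support of the law of $s$, put
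\[
PF(s)=\frac{\int K(s,a)\,w(b)D^\nu(b)^{-1}\big[\int K(b,r')F(s')\,d\mu\big]\,d\mu^\Z}{\int K(s,a)\,w(b)\,d\mu^\Z}.
\]
Define $\hat P$ by using $\hat\mu,\hat\mu^\Z$ everywhere, including inside $w$ and $D^\nu$. Then $\hat P$ also acts on vectors, and $\hat P\bu(s_i)=(\bP\bu)_i$ by \eqref{eq:P}.

By Lemma \ref{lem:tail}, all degrees and weights in $P$ lie between $h^C$ and $h^{-C}$, and they have Lipschitz constants at most $h^{-C}$. Replacing the measures one at a time, we obtain the same bounds for $\hat P$, and
\[
\|(\hat P-P)F\|_\infty\le h^{2C_0-C}\|F\|_{\rm Lip},\qquad \|PF\|_{\rm Lip}+\|\hat PF\|_{\rm Lip}\le h^{-C}\|F\|_\infty.
\]
Both operators are contractions in the supremum norm. By telescoping, for large $C_0$,
\[
\|(\hat P^{k+1}-P^{k+1})\hat P\bu\|_\infty\le(k+1)h^4\|\bu\|_\infty.
\]

Let $\mathsf EF(x)=\E_xF(s)$ and $U=U^{\bar w\nu^\Z}$. Conditional independence of the two noises gives $P=UQ_2\mathsf E$. Since $\mathsf EU=Q_1$, we have $P^{k+1}=UQ_2Q^k\mathsf E$. So we take $H=\mathsf E\hat P$ and $\pi_i(f)=UQ_2f(s_i)$. Each kernel step, empirical or not, moves the latent point by more than $\sqrt\tau$ with probability at most $h^{-C}e^{-c/h}$. This proves the last two claims.
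\end{proof}

The operator $Q$ is not reversible in general, so we obtain compactness from a coupling, in the tradition of \cite{LR,CGL}. We will verify the conditions
\begin{gather}
\int|y-x|^4Q(x,dy)\le C\tau^4,\qquad Q(x,dy)\ge c\tau^{-d}\mathbf 1_{\{|y-x|\le c\tau\}}\,\nu(dy),\label{eq:TM}\\
\tau^{-2}\int(y-x)(y-x)^\top Q(x,dy)\to\Sigma(x)\quad\text{uniformly in }x,\label{eq:cov}
\end{gather}
where $\Sigma$ is a continuous field of positive definite covariances on the tangent spaces.

\begin{lemma}\label{lem:couple}
Assume \eqref{eq:TM} and \eqref{eq:cov}. Suppose there are points $o\in\M$ and scales $L\le1$ with $\tau/L\to0$ and
\begin{equation}\label{eq:drift}
\Big|\int(y-x)\,Q(x,dy)\Big|\le C\tau^2L^{-2}\big(L+|x-o|\big)\quad\text{for all }x.
\end{equation}
For each $R$ there are $C,\gamma>0$ such that eventually, for $x,y\in B(o,RL)$ and $k\ge1$,
\[
\|Q^k(x,\cdot)-Q^k(y,\cdot)\|_{\rm TV}\le C\Big(\frac{|x-y|+\tau}L\Big)^\gamma\Big(1+\frac{L^2}{k\tau^2}\Big).
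\]
\end{lemma}

\begin{proof}
Let $X_k,Y_k$ be chains started at $x,y$. Split the increments into drift and martingale parts. Gronwall's inequality gives
\begin{equation}\label{eq:moment}
\E|X_k-x|^2\le Ck\tau^2\qquad\text{if }x\in B(o,(R+2)L)\text{ and }k\tau^2\le L^2.
\end{equation}
Put $\varrho(x,y)=\mathbf 1_{\{x\ne y\}}(|x-y|+\tau)/L$. We claim that there are $r_0,\gamma,\lambda\in(0,1)$ with the following property. If $x\in B(o,(R+1)L)$ and $0<\varrho=\varrho(x,y)\le r_0$, then for some $k\le C\varrho^2L^2/\tau^2$ the chains can be coupled so that
\begin{equation}\label{eq:contract}
\E\,\varrho(X_k,Y_k)^\gamma\le\lambda\varrho^\gamma.
\end{equation}

\emph{Distances much larger than $\tau$.} For a unit vector $e\in T_{x_0}\M$, a maximal coupling of $N(0,T\Sigma(x_0))$ and $N(e,T\Sigma(x_0))$ has $\E|X-Y|^{1/2}=O(T^{-1/4})$. Fix $T$ so that this is at most $1/4$ for all $x_0$ and $e$. Put $r=|x-y|$ and $k=\lceil Tr^2/\tau^2\rceil$.

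Consider any sequence along which $\tau/r\to0$, $r/L\to0$, $x\to x_0$ and $(y-x)/r\to e$. The accumulated drift is $O(r^2/L)=o(r)$. By \eqref{eq:TM}, \eqref{eq:cov} and the martingale central limit theorem, $(X_k-x)/r$ and $(Y_k-x)/r$ converge in law to the two Gaussians. By \eqref{eq:moment}, they also converge in the $1$-Wasserstein distance. Arguing by contradiction, we find $R_1$ and $r_0$ such that some coupling satisfies $\E\varrho(X_k,Y_k)^{1/2}\le\frac12\varrho^{1/2}$ whenever $r\ge R_1\tau$ and $\varrho\le r_0$. Jensen's inequality gives \eqref{eq:contract} for each $\gamma\le1/2$.

\emph{Distances at most $R_1\tau$.} By the lower bound in \eqref{eq:TM}, there are a fixed $k$ and a coupling with $X_k=Y_k$ with probability at least $c_1>0$. Also $\E\varrho(X_k,Y_k)\le C_2\tau/L\le C_2\varrho$. H\"older's inequality bounds the left side of \eqref{eq:contract} by $(1-c_1)^{1-\gamma}C_2^\gamma\varrho^\gamma$. A small $\gamma$ proves the claim.

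Now run these couplings in successive blocks. Stop when $\varrho=0$, when $\varrho>r_0$, or when $X\notin B(o,(R+1)L)$. Let $\varrho_j$ be the value of $\varrho$ at the start of block $j$, with $\varrho_j=0$ after stopping. We may assume $\varrho_0\le r_0$. By \eqref{eq:contract}, $\sum_j\E\varrho_j^\gamma\le C\varrho_0^\gamma$. This has three consequences. The expected number of steps is at most $C\varrho_0^\gamma L^2/\tau^2$. By \eqref{eq:moment}, the displacements of $X$ over the blocks have expected total length at most $CL\varrho_0^\gamma$. The probability that some block ends with $\varrho>r_0$ is at most $C\varrho_0^\gamma$. Markov's inequality now gives the stated bound for the probability that the chains have not met by time $k$.
\end{proof}

We also use two classical results.
\begin{enumerate}[(F1)]
\item The martingale problem of an elliptic operator $\cL$ with continuous coefficients on $\M$ is well posed. Suppose the moment bound in \eqref{eq:TM} holds and $\tau^{-2}(Qf-f)\to\cL f$ uniformly for smooth $f$. Then the chain with time step $\tau^2$, started from converging points, converges in law to the $\cL$-diffusion. The same holds on $\R^d$, under locally uniform convergence, for a nonexplosive limit \cite[Chapters 6, 7, 11]{SV}.
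\item Suppose operators $T_j$ on a Banach space converge strongly to $T$, and the union of their images of the unit ball is relatively compact. Then each compact subset of the resolvent set of $T$ eventually lies in that of $T_j$. The spectral subspaces near each nonzero eigenvalue eventually have the same dimension, and they converge in the gap metric \cite{Anselone,Osborn}.
\end{enumerate}
These were brought to graph Laplacians in \cite{THJ} and \cite{LBB}, respectively.

\subsection{Expansion of the effective operator}

\begin{proposition}\label{prop:expand}
The operator $Q$ satisfies \eqref{eq:TM}. For smooth $f$, the following hold uniformly on $\M$.
\begin{enumerate}[(i)]
\item If $\theta_*>0$, then $v_\theta\to v_{\theta_*}$ in $C^1$, condition \eqref{eq:cov} holds, and
\[
Qf=f+\beta v_\theta f+O(\tau^2).
\]
If $\theta_*=\infty$, the last term is $\tau^2(\cL_\infty f+o(1))$.
\item If $\theta_*=0$, then $\cL_0$ and $v_0$ have continuous coefficients, and
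\[
Qf=f+\tau^2\big(\cL_0f+\kappa v_0f+o(1+\kappa)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (i)]
We treat $h$ and $\delta=1/\theta$ as independent variables, with $\delta$ in a compact interval $[0,\delta_0]$. For a $C^3$ function $F(x,\xi,h,\delta)$ and bounded $\xi$, put
\[
\cK F=(2\pi h^2)^{-d/2}\iint K\big(\iota(x)+h\delta\xi,\ \iota(x')+h\delta\xi'\big)F(x',\xi',h,\delta)\,\rho(x',\xi')\,d\xi'\,dV(x'),
\]
where $dV$ is the Riemannian volume. Separate by a smooth cutoff the region where $x'$ is away from $x$. Its contribution and the first three derivatives of that contribution are $O(e^{-c/h^2})$. In the remaining region, substitute $x'=\exp_x(hu)$. The kernel becomes
\[
\exp\Big(-\tfrac12\big|u+h\,\Pi_{x,hu}(u,u)+\delta(\xi'-\xi)\big|^2\Big)\le Ce^{-c|u|^2},
\]
where $\Pi$ is a smooth family of bilinear maps. We may therefore differentiate under the integral. So $\cK F$ is $C^3$ in all variables up to $h=0$, and
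\begin{equation}\label{eq:flat}
\cK F(x,\xi,0,\delta)=\int e^{-\delta^2|\xi_N-\xi'_N|^2/2}F(x,\xi',0,\delta)\,\rho(x,\xi')\,d\xi'.
\end{equation}

For LAD, up to an irrelevant constant, $w=\cK p\cdot[\cK(p\,\cK p_\Z)]^{-\alpha}$ in the second sensor. Thus $w$ and $\bar w$ are positive and $C^3$. At $h=0$, the weight $w$ is $w_\theta(\xi_N)$ times a factor independent of $\xi$. By \eqref{eq:Q}, $Q_\ell f$ is a weighted average over $\xi$ of $\cK(qf)/\cK q$, where $q=\bar wp^{(1)}_\Z$ for $\ell=1$ and $q=p^{(2)}$ for $\ell=2$. Hence $Q_\ell f$ is $C^3$ in $(x,h,\delta)$.

As $h\to0$, the density of the rescaled step $u$ converges locally uniformly, with Gaussian tails, to the density of
\[
G+\delta(\xi_T-\xi'_T).
\]
Here $G$ is an independent standard Gaussian vector, $\xi$ has density proportional to $w_\theta(\xi_N)\rho(x,\xi)$, and $\xi'$ given $\xi$ has density proportional to $e^{-\delta^2|\xi_N-\xi_N'|^2/2}\rho(x,\xi')$. This proves \eqref{eq:TM} and \eqref{eq:cov} for each $Q_\ell$, and then for $Q$. The mean of this step is $\delta V_\theta^{(\ell)}$. Taylor's formula in $h$ gives
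\begin{equation}\label{eq:Ql}
Q_\ell f=f+\sigma V^{(\ell)}_\theta f+h^2\Phi_\ell(x,\delta)+O(h^3),
\end{equation}
with $\Phi_\ell$ continuous.

At $\delta=0$ there is no noise. The standard kernel expansion \cite{CL} then gives $\Phi_\ell(\cdot,0)=(\frac12\Delta^{(\ell)}+\nabla^{(\ell)}\log q)f$, with $q$ evaluated at $h=\delta=0$. For $\ell=1$, this value of $q$ is $p^{(1)}q_\alpha$, because $p_\Z^{(1)}/p^{(1)}=p_\Z^{(2)}/p^{(2)}$. So $\Phi_1(\cdot,0)+\Phi_2(\cdot,0)=\cL_\infty f$.

The field $V_\theta$ is a smooth function of $\delta^2$ with values in $C^1$. Expand the exponential in \eqref{eq:flat} and use $\E_x\xi=0$. This gives
\[
\frac{\phi_\theta*J}{\phi_\theta*\bar\rho}(\zeta)=-\frac{\delta^2}2\E_x\big[\xi_T\big(|\xi_N|^2-2\langle\zeta,\xi_N\rangle\big)\big]+O(\delta^4),
\]
and, for the second sensor of LAD, $w_\theta(\zeta)\propto1-\frac12(1-\alpha)\delta^2|\zeta|^2+O(\delta^4)$. By \eqref{eq:V}, $V_\theta=\frac{\delta^2}2\E_x[\xi_T|\xi_N|^2]+O(\delta^4)$ when $w_\theta=1$. In the weighted case the main term is multiplied by $\alpha$. Hence $v_\theta\to v_\infty$ in $C^1$ as $\theta\to\infty$.

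Finally, $Qf-f=(Q_1f-f)+Q_1(Q_2f-f)$. The operator $Q_1$ changes a Lipschitz function by $O(\tau)$ and a fixed continuous function by $o(1)$. Since $\sigma\le\tau$, and $\sigma=o(\tau)$ when $\theta_*=\infty$, the claim follows from \eqref{eq:Ql}.
\end{proof}

\begin{proof}[Proof of (ii)]
Now the kernel resolves the noise, and the degrees degenerate near the boundary of its support. Put $\eta=\sigma+\theta^2$, so that $\sigma\eta\sim\tau^2(1+\kappa)$.

\emph{Step 1: an integration principle.} Consider functions $F(x,\xi;\sigma,\theta)$, defined where $\rho(x,\xi)>0$. Call $F$ \emph{tame} if it is bounded and there are continuous functions $F_0,F_1,F_2$ on $\{\bar\rho(\xi_N)>0\}$ such that
\[
\bar\rho\,|F-F_0|\le C\eta\qquad\text{and}\qquad F=F_0+\sigma F_1+\theta^2F_2+o(\eta)
\]
as $(\sigma,\theta)\to0$, the expansion being uniform on $\{\bar\rho\ge\varsigma\}$ for each $\varsigma>0$. Then $\bar\rho F_1$ and $\bar\rho F_2$ are bounded, and products of tame functions are tame. We claim that for tame $F$,
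\begin{equation}\label{eq:tame}
\E_xF=\E_xF_0+\sigma\E_xF_1+\theta^2\E_xF_2+o(\eta)
\end{equation}
uniformly in $x$, with continuous coefficients. It suffices to show that
\[
\E_x\big[\bar\rho^{-1}\mathbf 1_{\{\bar\rho<\varsigma\}}\big]=\big|\{\zeta:0<\bar\rho(\zeta)<\varsigma\}\big|
\]
tends to zero uniformly as $\varsigma\to0$. Let $\bar B_x$ be the normal projection of $B_x$. Assumption \ref{asp}(2) gives $\bar\rho\ge ct^{k_0+d}$ on $(1-t)\bar B_x$, and $|\bar B_x\setminus(1-t)\bar B_x|\le Ct$. This proves the claim.

\emph{Step 2: the unweighted operator.} Fix $x$, and write ambient points as $\iota(x)+\sigma y$. Define
\[
G(y)=\frac1{\sigma^dp(x)}\int\rho\Big(x',\,y-\frac{\iota(x')-\iota(x)}\sigma\Big)\,\nu(dx').
\]
Define $N(y)$ by inserting the factor $(f(x')-f(x))/\sigma$ into this integral. Up to order four, the $y$-derivatives of $G$ are $O(1)$ and those of $N$ are $O(1+|y|)$. The substitution $x'=\exp_x(\sigma u)$ shows that both functions are $C^4$ in $(x,y,\sigma)$ up to $\sigma=0$, for bounded $y$. At $\sigma=0$ they equal $\bar\rho(y_N)$ and $N_0=df\big(y_T\bar\rho(y_N)-J(y_N)\big)$. Convolving in the ambient space, we get
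\begin{equation}\label{eq:GN}
\begin{aligned}
\phi_\theta*G&=\bar\rho+\sigma G_1+\tfrac{\theta^2}2\Delta\bar\rho+o(\eta),\\
\phi_\theta*N&=N_0+\sigma N_1+\tfrac{\theta^2}2\Delta N_0+o(\eta),
\end{aligned}
\end{equation}
with $G_1,N_1$ continuous.

Let $F=(\phi_\theta*N)/(\phi_\theta*G)$, so that $\sigma F(\xi)=U^\nu f(\iota(x)+\sigma\xi)-f(x)$. By Lemma \ref{lem:tail}, $F$ is bounded. With $F_0=N_0/\bar\rho$, we have the identity
\[
\bar\rho\,(F-F_0)=(\phi_\theta*N-N_0)-F\,(\phi_\theta*G-\bar\rho).
\]
Together with \eqref{eq:GN}, this shows that $F$ is tame, with
\[
F_0=df\Big(\xi_T-\frac J{\bar\rho}\Big),\qquad F_1=\frac{N_1-F_0G_1}{\bar\rho},\qquad F_2=\frac1{2\bar\rho}\,df\Big(J\frac{\Delta\bar\rho}{\bar\rho}-\Delta J\Big).
\]
We have $\E_x[F_0\mid\xi_N]=0$. Since $\int\Delta J=0$, we have $\E_xF_2=v_0^{(\ell)}f$, where $v_0^{(\ell)}$ is the $\ell$-th summand of $v_0$. Write $\E_xF_1=\cL^{(\ell)}f$. Then \eqref{eq:tame} gives
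\begin{equation}\label{eq:low}
\E_x[U^\nu f]=f+\sigma^2\cL^{(\ell)}f+\sigma\theta^2v_0^{(\ell)}f+o(\sigma\eta).
\end{equation}

Here $\cL^{(\ell)}$ is a second order operator with continuous coefficients that annihilates constants. The second order part of $N_1$ is $\frac12\int\nabla^2f(u,u)\rho(x,y-u)\,du$. So the principal coefficient of $\cL^{(\ell)}$ is $\E_x\operatorname{Cov}(\xi_T\mid\xi_N)$, which is positive definite. The computation remains valid at $\theta=0$, with $\phi_0$ the Dirac mass. In that case $U^\nu f$ is the conditional expectation of $f$ given the observation, so $f\mapsto\E_x[U^\nu f]$ is symmetric on $L^2(\nu)$. Hence $\cL^{(\ell)}$ is symmetric. Then $\int\cL^{(\ell)}(f^2)\,d\nu=0$ identifies its quadratic form, and $\cL^{(1)}+\cL^{(2)}=\cL_0$.

\emph{Step 3: the weights.} For AD, \eqref{eq:low} is already the expansion of $Q_\ell$. For $\frac12$-LAD with $\nu^\Z=\nu$, we have $w=D/\tilde D^{1/2}$, where $D=\phi_\theta*G$ and $\tilde D=\phi_\theta*(GD)$ in the second sensor. We show that $w$ is tame.

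Partition the ambient space into cubes $A$ of side $\theta$, and let $D_A=\int_A\phi_\theta(y-y')G(y')\,dy'$. In the double integral defining $\tilde D(y)$, keep only the pairs that lie in one cube. With the Cauchy--Schwarz inequality, this gives
\[
\tilde D(y)\ge c\sum_Ae^{\operatorname{dist}(y,A)^2/2\theta^2}D_A^2\ge c\Big(\sum_AD_A\Big)^2=cD(y)^2.
\]
So $w$ is bounded. Since $G\ge0$ has bounded second derivatives, $|\nabla G|^2\le CG$. The Gaussian Poincar\'e inequality gives $0\le\phi_\theta*G^2-D^2\le C\theta^2D$. As $D=G+O(\theta^2)$, we obtain $|\tilde D-D^2|\le C\theta^2D$. Hence $D|w-1|\le C\theta^2$, and $\bar\rho|w-1|\le C\eta$ by \eqref{eq:GN}. On $\{\bar\rho\ge\varsigma\}$, Taylor's formula gives $w=1+\theta^2w_2(x,\xi_N)+o(\eta)$ with $w_2$ continuous. So $w$ is tame, and
\begin{equation}\label{eq:wbar}
\bar w(x)=1+\theta^2\E_xw_2+o(\eta).
\end{equation}

Apply \eqref{eq:tame} to $wF$. The only new term is $\theta^2\E_x[w_2F_0]$, which vanishes because $\E_x[F_0\mid\xi_N]=0$. So $Q_2f$ has the expansion \eqref{eq:low}. Next, by \eqref{eq:wbar} and the continuity of $\E_xw_2$, the ratio $\bar w(x')/\bar w(x)$ is always $1+O(\eta)$, and is $1+o(\eta)$ when $|x'-x|\le\sqrt\sigma$. By Lemma \ref{lem:tail}, replacing $U^\nu$ by $U^{\bar w\nu}$ changes \eqref{eq:low} by $o(\sigma\eta)$. So $Q_1f$ has this expansion too. Composing as in (i) gives the formula for $Q$.

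The moment bound in \eqref{eq:TM} follows from Lemma \ref{lem:tail} and \eqref{eq:wbar}. For the lower bound, restrict \eqref{eq:Q} to $|\xi|\le c$. Near the origin, $\rho(x,\cdot)$, $\phi_\theta*\rho(x',\cdot)$ and $w$ are bounded below, while $\phi_\theta*G\le C$. This gives the lower bound for each $Q_\ell$, hence for $Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}
Since $\kappa=\sigma^{-1}\theta^2(1+\theta^2)^{-3}$, bounded $\kappa$ forces $\theta_*\in\{0,\infty\}$. Put $\cL=\cL_{\theta_*}+\kappa_*v_{\theta_*}$. In the case of even noise and $\theta_*=\infty$, put $\cL=\cL_\infty$. In that case $J$ is odd while $\bar\rho$ and $w_\theta$ are even, so $v_\theta=0$. In all cases, Proposition \ref{prop:expand} gives $\tau^{-2}(Qf-f)\to\cL f$ for smooth $f$. Applying this to the ambient coordinates and their products gives \eqref{eq:cov}, and \eqref{eq:drift} with $L=1$.

Consider the resolvent
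\[
\mathcal R_Q=\big(1-\tau^{-2}(Q-I)\big)^{-1}=\tau^2\sum_{k\ge0}(1+\tau^2)^{-k-1}Q^k.
\]
By (F1), $\mathcal R_Qf\to(1-\cL)^{-1}f$ uniformly for $f\in C(\M)$. Summing the bound of Lemma \ref{lem:couple}, and using the trivial bound for small $k\tau^2$, gives
\begin{equation}\label{eq:holder}
|\mathcal R_Qf(x)-\mathcal R_Qf(y)|\le C(|x-y|+\tau)^{\gamma/2}\|f\|_\infty.
\end{equation}
Let $\mathcal R_{\bP}$ be the same series with $\bP$ in place of $Q$. By Lemma \ref{lem:reduce} and \eqref{eq:holder},
\begin{equation}\label{eq:resolvent}
\max_i\big|(\mathcal R_\bP\bu)_i-\mathcal R_QH\bu(x_i)\big|\le o(1)\|\bu\|_\infty.
\end{equation}

The $x_i$ become dense in $\M$. Choose a continuous partition of unity $\{\chi_i\}$ with $\chi_i(x_j)=\delta_{ij}$, whose supports have diameters tending uniformly to zero. Define $Tf=\sum_i(\mathcal R_\bP\mathbf f)_i\chi_i$ on $C(\M)$. The nonzero eigenvalues of $T$ are those of $\mathcal R_\bP$, and sampling at the $x_i$ identifies the generalized eigenspaces.

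By \eqref{eq:resolvent} and Lemma \ref{lem:reduce}, $T\to(1-\cL)^{-1}$ strongly. Each $T$ has finite rank. So \eqref{eq:holder}, \eqref{eq:resolvent} and the Arzel\`a--Ascoli theorem give the compactness required in (F2). The theorem follows from (F2) and the change of variable $z\mapsto(1-z)^{-1}$. \qed

\subsection{Proof of Theorem \ref{thm:band}}
(a) Let $X_k$ be the $Q$-chain started at $x$. Since $\tau^2=o(\beta)$, Proposition \ref{prop:expand} gives
\[
X_k-x=\beta\sum_{j<k}v(X_j)+o(k\beta)+M_k,
\]
where $M_k$ is a martingale. By \eqref{eq:TM} and Burkholder's inequality, $\E\max_{k\le t/\beta}|M_k|^4\le C(\tau^2/\beta)^2=C\kappa^{-2}$. By Gronwall's inequality, for each $\varsigma>0$,
\begin{equation}\label{eq:flow}
\sup_x\mathbb P\Big(\max_{k\le t/\beta}|X_k-\varphi_{k\beta}(x)|>\varsigma\Big)=O(\kappa^{-2}).
\end{equation}
Since $1/\beta\le h^{-2}$, Lemma \ref{lem:reduce} transfers this to $\bP$.

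(b) Let $\mathcal F$ be the span of the $F_j$. The vector $\bP^{\lfloor t/\beta\rfloor}\bu^j$ is a combination of $\bu^1,\dots,\bu^q$. Its coefficients are bounded, because the $F_j$ are independent and the samples become dense. By (a), it converges uniformly to $F_j\circ\varphi_t$, which therefore lies in $\mathcal F$. So composition with $\varphi_t$ is an isometry of the finite dimensional space $(\mathcal F,\|\cdot\|_\infty)$ onto itself. Hence the continuous pseudometric
\[
d_{\mathcal F}(x,y)=\max\{|F(x)-F(y)|:F\in\mathcal F,\ \|F\|_\infty\le1\}
\]
is invariant under the flow. If $\varphi_t(x)\to x_*$, then $x_*$ is a fixed point, and $d_{\mathcal F}(x,x_*)=d_{\mathcal F}(\varphi_t(x),x_*)\to0$. Thus $F_j(x)=F_j(x_*)$. Under the last hypothesis of (b), $F_j$ takes finitely many values on the connected manifold $\M$, so it is constant.

(c) Let $k=\lfloor t/\tau^2\rfloor-2$ and $L=\kappa^{-1/2}$. Then $\tau/L=\sqrt\beta\to0$. By Lemma \ref{lem:reduce}, it suffices to prove the claims for $Q^k(x,\cdot)$, uniformly for $x$ in a slightly larger compact subset of the basin.

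Since $v_\theta\to v$ in $C^1$, the field $v_\theta$ has a zero $o\to x_*$. Choose coordinates $z$ near $x_*$ in which $Dv(x_*)$ has negative definite symmetric part. Let $W=|z-z(o)|^2$, extended smoothly to $\M$. Then $v_\theta W\le-cW$ on a fixed ball $B$ around $x_*$. By Proposition \ref{prop:expand}(i),
\begin{equation}\label{eq:lyap}
QW\le(1-c\beta)W+C\tau^2\quad\text{on }B.
\end{equation}
The same proposition gives \eqref{eq:drift}, because $|v_\theta(x)|\le C|x-o|$ and $\beta=\tau^2L^{-2}$.

Divide $[0,k]$ into $O(\kappa)$ windows of $\lfloor1/\beta\rfloor$ steps, and apply \eqref{eq:flow} in each. With probability $1-O(1/\kappa)$, the chain enters any given neighborhood of $x_*$ within $O(1/\beta)$ steps and stays there until time $k$. This proves the claim about the mass. Iterating \eqref{eq:lyap} for the chain killed on leaving $B$ then shows that the variables $(X_j-o)/L$, for $k/4\le j\le k$, are asymptotically tight.

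With time step $\beta$, the rescaled chain $(X_j-o)/L$ has drift $Dv(x_*)z+o(1)$ and covariance $\Sigma(x_*)+o(1)$, locally uniformly. By (F1), it converges to a stable Ornstein--Uhlenbeck process. Start this approximation $T/\beta$ steps before time $k'=\lfloor k/2\rfloor$, use tightness, and let $T\to\infty$. It follows that $(X_{k'}-o)/L$ converges in law to the stationary Gaussian law, uniformly in the starting point.

So two chains can be coupled so that $|X_{k'}-Y_{k'}|/L\to0$ in probability, while $(X_{k'}-o)/L$ is tight. Lemma \ref{lem:couple}, applied to the remaining $k-k'$ steps, gives $\|Q^k(x,\cdot)-Q^k(y,\cdot)\|_{\rm TV}\to0$. \qed

\subsection{Proof of Theorem \ref{thm:balanced}}
We use a variational argument, as in \cite{GS}. Draw $\omega=(X,s,r)\sim\mu$. Given $\omega$, draw a landmark $A_1$ of the first sensor with law $K(s,a)\mu^\Z(da)/D^{\nu^\Z}(s)$. Independently, draw $A_2$ from $r$ in the same way. Then $A_1$ and $A_2$ are independent given $X$. The population version of $\bU^{(\ell)}\bU^{(\ell)\top}$ is
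\[
P_\ell F=\E\big[\,\E[F\mid A_\ell]\mid\omega\,\big]\quad\text{on }L^2(\mu).
\]
Let $1=\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $g\mapsto\E[g(A_2)\mid A_1]$, with singular functions $f_j(A_1)$ and $g_j(A_2)$. The nonzero eigenvalues of $P_1P_2$ are the $\varsigma_j^2$, with eigenfunctions $\E[f_j(A_1)\mid\omega]$.

\emph{Step 1: a local limit.} Fix a sensor, and let $X'$ be a conditionally independent copy of $X$ given $A$. Lemma \ref{lem:tail} gives $\E|A-\iota(X)|^4\le C\tau^4$, hence $\E|X-X'|^4\le C\tau^4$. Put $\Gamma(x,a)=\E_x[K(s,a)/D^{\nu^\Z}(s)]$. Given $X=x$, the point $X'$ has $\nu$-density
\begin{equation}\label{eq:resample}
\int\frac{\Gamma(x,a)\Gamma(x',a)}{\int\Gamma(x'',a)\,\nu(dx'')}\,\mu^\Z(da).
\end{equation}
Write $a=\iota(x)+\tau y$ and $x'=\exp_x(\tau u)$. Let $\sigma_*=\lim\sigma/\tau$ and $h_*=\lim h/\tau$. In the variable $y$, the measure $\tau^{-d}\mu^\Z/p_\Z(x)$ converges vaguely to $\Lambda_x$, the product of tangential Lebesgue measure and the law of $\sigma_*\xi_N$. Furthermore,
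\[
\tau^dp_\Z(x)\,\Gamma(x',a)\to\Gamma_x(y-u),\qquad \int\Gamma(x'',a)\,\nu(dx'')\to\frac{p(x)}{p_\Z(x)}\int\Gamma_x(y-u')\,du',
\]
where
\[
\Gamma_x(y)=\E_x\frac{\phi_{h_*}(y-\sigma_*\xi)}{(\phi_{h_*}*\Lambda_x)(\sigma_*\xi)}\quad\text{if }h_*>0,\qquad \Gamma_x(y)=\frac{\rho(x,y)}{\bar\rho(y_N)}\quad\text{if }h_*=0.
\]
If $h_*>0$, these limits are locally uniform by dominated convergence. If $h_*=0$, they are locally uniform on $\{\bar\rho(y_N)>0\}$. Indeed, for $s$ within a small multiple of $\sigma$ from $a$ we use the first line of \eqref{eq:GN}, and the other $s$ contribute $O(\theta^{-C}e^{-c/\theta^2})$ by Lemma \ref{lem:tail}.

Let $Y$ have the probability law $\Gamma_x\Lambda_x$, and let $Y'$ be a conditionally independent copy given $Y_N$. The density of $Y_T-Y_T'$ is
\[
k_x(u)=\int\frac{\Gamma_x(y)\Gamma_x(y-u)}{\int\Gamma_x(y-u')\,du'}\,\Lambda_x(dy).
\]
It is even in $u$, lower semicontinuous in $(x,u)$, and positive at $u=0$. Denote its covariance by $2\mathsf C^{(\ell)}(x)$, and put $\mathsf C_{\theta_*}=\mathsf C^{(1)}+\mathsf C^{(2)}$. This tensor is bounded and uniformly elliptic. It has the stated endpoint values, since $Y=\xi$ for $\theta_*=0$ and $Y$ is a standard tangential Gaussian for $\theta_*=\infty$.

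Let $k^\tau_x$ be the density of the actual step $u$. Restricting \eqref{eq:resample} to compact sets on which the limits above are uniform, we get
\begin{equation}\label{eq:fatou}
\liminf k^\tau_{x_\tau}(u_\tau)\ge k_x(u)\qquad\text{whenever }(x_\tau,u_\tau)\to(x,u).
\end{equation}

\emph{Step 2: the energies.} For real $F\in L^2(\nu)$, put
\[
\mathcal E_\ell^\tau(F)=\tau^{-2}\E\operatorname{Var}(F(X)\mid A_\ell)=\frac{\E|F(X)-F(X')|^2}{2\tau^2},\qquad \mathcal E_\ell(F)=\int\mathsf C^{(\ell)}(dF,dF)\,d\nu.
\]
By \eqref{eq:fatou} and Scheff\'e's lemma, $k_x^\tau\to k_x$ in $L^1$. The fourth moment bound and the evenness of $k_x$ then give, for smooth $F$,
\begin{equation}\label{eq:smooth}
\mathcal E^\tau_\ell(F)\to\mathcal E_\ell(F),\qquad\big\|\E[F(X')\mid X]-F(X)\big\|_{L^2}=o(\tau).
\end{equation}

By \eqref{eq:fatou} and compactness, $k^\tau_x(u)\ge c$ for $|u|\le c$. We apply the compactness theorem of \cite{BBM} in charts: a bounded sequence in $L^2$ for which $\tau^{-d-2}\iint_{|x-x'|\le c\tau}|F_\tau(x)-F_\tau(x')|^2$ is bounded is relatively compact in $L^2$, and its limits lie in $H^1$. So this conclusion holds when $\mathcal E^\tau_\ell(F_\tau)$ is bounded.

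Suppose $F_\tau\to F$ in $L^2$. Then $(F_\tau(\exp_x\tau u)-F_\tau(x))/\tau\to dF(u)$ as distributions on $T\M$. Let $\psi\ge0$ be continuous and compactly supported, with $\psi<k$ on its support. By \eqref{eq:fatou}, eventually $k^\tau\ge\psi$. Weak lower semicontinuity, followed by the supremum over $\psi$, gives
\begin{equation}\label{eq:liminf}
\liminf\mathcal E^\tau_\ell(F_\tau)\ge\mathcal E_\ell(F).
\end{equation}

\emph{Step 3: the population spectrum.} Let $\mathcal E=\mathcal E_1+\mathcal E_2$. The number $1-\varsigma_j$ is the $j$-th min--max value of $\|f-g\|^2/(\|f\|^2+\|g\|^2)$ over pairs $f(A_1),g(A_2)$. For smooth $F$, take $f=\E[F\mid A_1]$ and $g=\E[F\mid A_2]$. By conditional independence and \eqref{eq:smooth},
\[
\langle f-F,\,g-F\rangle=\big\langle\E[f\mid X]-F,\ \E[g\mid X]-F\big\rangle=o(\tau^2).
\]
So $\tau^{-2}\|f-g\|^2\to\mathcal E(F)$. Hence $\limsup2\tau^{-2}(1-\varsigma_j)\le\lambda_j$.

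Conversely, for any pair put $F=\E[f\mid X]$ and $\tilde F=\E[g\mid X]$. Conditional independence gives
\begin{align*}
\|f-g\|^2&=\|f-F\|^2+\|g-\tilde F\|^2+\|F-\tilde F\|^2\\
&\ge\tau^2\mathcal E_1^\tau(F)+\tau^2\mathcal E_2^\tau(\tilde F).
\end{align*}
For the singular pairs, $\|f_j-g_j\|^2=2(1-\varsigma_j)=O(\tau^2)$. By Step 2, along a subsequence, $f_j$ and $g_j$ both approach $F_j(X)$ in $L^2$, for some orthonormal functions $F_j\in H^1$. Applying \eqref{eq:liminf} to combinations of the first $j$ pairs gives $\lambda_j\le\liminf2\tau^{-2}(1-\varsigma_j)$. Therefore $\varsigma_j^2=1-\tau^2(\lambda_j+o(1))$, and $\mathcal E(F_j)\le\lambda_j$. By induction on $j$, each $F_j$ is a $\lambda_j$-eigenfunction. This proves the population statement.

\emph{Step 4: finite samples.} As in Lemma \ref{lem:reduce}, the integral kernel of $P_\ell$ has Lipschitz norm at most $h^{-C}$. At the samples it differs from $n\bU^{(\ell)}\bU^{(\ell)\top}$ by at most $h^{2C_0-C}$. Lift both operators to $L^2$ of an optimal coupling of $\mu$ and $\hat\mu$, and call the empirical one $\hat P_\ell$. The Hilbert--Schmidt bound gives $\|\hat P_\ell-P_\ell\|\le h^{C_0-C}$. The square root is $\frac12$-H\"older on positive operators, so for large $C_0$,
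\[
\big\|\hat P_1^{1/2}\hat P_2\hat P_1^{1/2}-P_1^{1/2}P_2P_1^{1/2}\big\|=o(\tau^2).
\]
Weyl's inequality and the Davis--Kahan theorem transfer the eigenvalues and the spectral subspaces between these self-adjoint operators. If $e$ is a unit eigenvector of $P_1^{1/2}P_2P_1^{1/2}$ with eigenvalue $1-o(1)$, then $P_1^{1/2}e$ is the corresponding eigenvector of $P_1P_2$, and
\[
\|P_1^{1/2}e-e\|^2\le1-\langle P_1e,e\rangle=o(1).
\]
The same holds for the empirical operators. Finally, the limiting eigenfunctions are continuous by the De Giorgi--Nash theorem. So their values at $X$ and at the coupled sample point differ by $o(1)$ in $L^2$. \qed

\section{Conclusion}
Independence of the sensor noises does not protect AD or LAD. Skewed noise creates a drift of relative strength $\epsilon\sigma^3/(\epsilon+\sigma^2)^3$, which overrides the geometry of the common manifold in the band $\sigma^3\ll\epsilon\ll\sigma^{3/2}$. Balancing each landmark diffusion removes the drift at the same computational cost. The analysis is limited to the Gaussian kernel, bounded noise and fixed ambient dimension, and the polynomial sample size has not been optimized.

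\end{document}
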